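# The Size of Missing Answer Repairs: Constant or Linear up to Two Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many insertions and deletions are needed, in the worst case, to repair a missing answer to a fixed query on a database of $n$ facts, when insertions may use fresh constants. Comer and Tannen showed that constantly many suffice for semi-positive datalog. We show that for relational algebra, monadic second-order logic, and datalog with two strata, this number is either $O(1)$ or $\Theta(n)$. Moreover, for every nontrivial, constant-free Boolean query $Q$ in these languages, exactly one of $Q$ and $\lnot Q$ has constant-sized repairs. Hence, for such queries in relational algebra or two-stratum datalog, at least one of the missing answer and wrong answer problems has polynomial-time data complexity. For relational algebra, exactly one of them is in $\mathsf{AC}^0$, and it is undecidable which. With three strata, in contrast, the repair sizes of $Q$ and $\lnot Q$ can be $\Theta(f)$ and $\Theta(g)$ for any two positive, nondecreasing, at most linear, doubling functions computable in time $n^{O(1)}$, and both repair problems can be $\mathsf{NP}$-complete.

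## 1 Introduction

We study the size of *missing answer repairs*, in the setting of Comer and Tannen [7]. For a query $Q$, an instance $I$ and a tuple $\bar a$, a repair is a set of insertions and deletions after which $\bar a$ is an answer to $Q$. Any relation may be changed, and inserted facts may contain constants that do not occur in $I$. Let $\rho_Q(n)$ be the largest size of a minimum repair, over the repairable inputs with at most $n$ facts. Removing a *wrong* answer from $Q$ amounts to adding a missing answer to $\lnot Q$, so its cost is measured by $\rho_{\lnot Q}$. Our question is the following.

> *How can $\rho_Q$ grow, and does its growth constrain that of $\rho_{\lnot Q}$?*

**Constant-sized repairs.** The polynomial-time algorithm of [7] for semi-positive datalog rests on the fact that $\rho_Q$ is bounded for these queries. That paper also observes that $\rho_Q$ is unbounded for $\forall x\,\lnot P(x)$, and explains the difference by contrasting existential, local conditions with universal, global ones. It does not determine what happens for queries that mix the two.

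Consider "some supplier supplies no part" and "some supplier supplies every part," which have the same quantifier prefix. The first is made true by inserting one new supplier, but making it false can take linearly many changes. The second is made false by inserting one new part, but making it true can take linearly many changes. We show that this pattern, with one constant side and one linear side, is forced for a large class of queries.

**Contributions.** Throughout, the schema is fixed and has no nullary relations. A *sentence* is a Boolean query without constants. It is *nontrivial* if it is true on some instance and false on another. Table 1 summarizes our results for nontrivial sentences.

| Query class | $\rho_Q$ and $\rho_{\lnot Q}$ | Bounded repair problems for $Q$ and $\lnot Q$ |
|---|---|---|
| Relational algebra | one $\Theta(1)$, one $\Theta(n)$ | one in $\mathsf{AC}^0$; the other in $\mathsf{NP}$ and majority-hard |
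| At most two strata, or recursion only in the last stratum | one $\Theta(1)$, one $\Theta(n)$ | one in $\mathsf P$; the other in $\mathsf{NP}$ and majority-hard |
| Monadic second-order logic (MSO) | one $\Theta(1)$, one $\Theta(n)$ | the linear side is majority-hard |
| Three strata | any admissible pair (Definition 6.1) | both can be $\mathsf{NP}$-complete |

*Table 1. Repair size and data complexity. A semi-positive program counts as one stratum. The last row uses one binary relation for the growth rates, and two binary relations and a unary one for hardness.*

The gap between $O(1)$ and $\Theta(n)$ in the first three rows also holds for queries with free variables and constants (Theorem 4.5). It follows from a structural result (Theorem 4.4). For each such query and each tuple there is a fixed finite set of facts whose insertion, on fresh constants, makes the answer independent of all but a bounded part of the database. For a satisfiable sentence in these classes, it follows that if repairs of size $o(n)$ always exist, then a single repair, up to renaming, works for every database.

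A form of the dichotomy survives when fresh constants are forbidden. The two rates then become $O(n^{1-1/r})$ and $\Theta(n)$, where $r$ is the maximum arity, and the exponent is optimal (Theorem 4.7).

Finally, we determine exactly where the dichotomy ends within stratified datalog. Over a schema with two binary relations, fix the number of strata and the strata in which recursion is allowed. The dichotomy holds for all such programs if and only if there are at most two strata or recursion is confined to the last one (Corollary 6.7).

**Related work.** For arbitrary relational algebra queries, [7] shows that minimum repairs are computable, and it notes that negated conjunctive queries can give $\mathsf{NP}$-hard problems through resilience (see [12]). Thapa and Staab [19] study the least number of changes that reverse an answer of a stratified program, with the set of mutable facts given in the input, and prove $\mathsf{NP}$-completeness for a fixed nonrecursive program. Fomin, Golovach and Thilikos [11] classify the parameterized complexity of editing a graph into a first-order property by quantifier prefix. These works do not classify worst-case repair size or relate it to that of the negated query. Boundedness of repairs has been characterized for regular languages of words [5] and trees [6], under the edit operations natural to those objects.

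Our proofs borrow several ideas. The existence of a finite structure that absorbs all others up to MSO equivalence is known from logical limit laws [8, 15, 18]. Lemma 4.2 is that argument with parameters, and for MSO sentences the step from it to repairs is short. The argument needs finitely many types and does not cover recursion. For recursion we combine Fagin's extension axioms [10] with a simulation in the style of the existential pebble games of Kolaitis and Vardi [16]. Ameloot et al. [4] study queries that are monotone under the addition of disjoint data. Two-stratum sentences need not have this property, but we show that they acquire it once a fixed instance has been added. Our three-stratum construction uses the fault tolerance of expanders (cf. [3]) and the idea, found in Etessami and Immerman [9], of ordering the reachable part of a locally ordered graph.

## 2 Preliminaries

**Basic notation and definitions.** We fix a countably infinite set $\mathbf{Dom}$ of constants and a finite schema $\Sigma$ whose arities lie between $1$ and $r$. An *instance* is a finite set of facts. We write $\mathrm{adom}(I)$ for the constants of $I$ and $\mathrm{Facts}(D)$ for the set of all facts over $D\subseteq\mathbf{Dom}$.

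A $k$-ary *query* $Q$ maps instances to subsets of $\mathbf{Dom}^k$. All queries are *generic*: they commute with every permutation of $\mathbf{Dom}$ that fixes the finite set $\mathrm{adom}(Q)$ of their constants pointwise. The orbits of tuples under these permutations are called *equality types*, and there are finitely many of them. We take $\lnot Q$ to be the complement of $Q$ in $\mathbf{Dom}^k$, so that a repair for $\lnot Q$ is precisely an update after which $\bar a\notin Q$. For Boolean queries this agrees with [7].

**Query classes.** First-order and MSO formulas are evaluated over $\mathrm{adom}(I)\cup\mathrm{adom}(Q)$, and we identify relational algebra (**RA**) with first-order logic. An **sp-Datalog** program is a datalog program that may also use equalities, inequalities and negated extensional atoms. Programs are *safe*: each variable of a rule occurs in a positive relational atom of its body or is equated to a constant.

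A program *with $s$ strata* is a sequence of $s$ sp-Datalog programs. Each of them treats $\Sigma$ and the predicates defined in earlier strata as extensional. A program with no recursive stratum defines first-order queries [1].

**Definition 2.1 (Two-layer queries).** A *view* is an MSO query or an sp-Datalog query over $\Sigma$. A *basic two-layer query* is an sp-Datalog program whose extensional predicates are interpreted by views. A *two-layer query* is a Boolean combination of basic two-layer queries of the same arity.

The two-layer queries are closed under negation. They include RA, MSO, all programs with at most two strata, and all stratified programs with recursion only in the last stratum.

**Complexity definitions.** The query is always fixed. $\mathbf{Eval}^Q$ asks whether $\bar a\in Q(I)$. $\mathbf{MA}^Q_{bound}$ asks, given $\langle I,\bar a,k\rangle$, whether there is a repair of size at most $k$, and $\mathbf{MA}^Q_{min}$ asks for a minimum repair. In statements about circuits, instances are encoded by bit tables over an initial segment of $\mathbf{Dom}$, and $\bar a$ and $k$ are written in unary. A problem is *majority-hard* if the majority function reduces to it by non-uniform $\mathsf{AC}^0$ circuits with oracle gates. No such problem is in $\mathsf{AC}^0$ [13], whereas $\mathbf{Eval}^Q\in\mathsf{AC}^0$ for $Q\in\mathbf{RA}$ [1].

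**Known results.** We use three further results. Write $\equiv_q$ for agreement on MSO formulas of quantifier rank at most $q$, and $t\mathfrak A$ for the disjoint union of $t$ copies of $\mathfrak A$.

**Theorem 2.2 ([8, 17]; see also [15, Section 2.1]).** *Fix a finite relational vocabulary and a number $q$. For finite structures:*

1. *$\equiv_q$ has finitely many classes;*
2. *if $\mathfrak A\equiv_q\mathfrak A'$, then $(\mathfrak C\sqcup\mathfrak A,\bar c)\equiv_q(\mathfrak C\sqcup\mathfrak A',\bar c)$ for every $\mathfrak C$ and every tuple $\bar c$ in $\mathfrak C$;*
3. *there is a $t$ such that $t\mathfrak A\equiv_q(t+1)\mathfrak A$ for every $\mathfrak A$.*

**Theorem 2.3 ([1, Section 17.4]).** *On finite structures equipped with a successor relation and with predicates for the first and last elements, sp-Datalog expresses every polynomial-time property.*

**Theorem 2.4 ([2, Theorem 1.3]).** *For every sufficiently large $m$ one can construct, in time polynomial in $m$, a $4$-regular graph $G_m$ on $m$ vertices whose nontrivial eigenvalues have absolute value at most $3.5$.*

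By the usual spectral bound, at least $|Y|/4$ edges of $G_m$ leave each set $Y$ of at most $m/2$ vertices.

## 3 Formalizing Repair Size

**Definition 3.1 (Repair size).** Let
$$d_Q(I,\bar a)=\min\{\,|I\mathbin{\triangle}J| : \bar a\in Q(J)\,\},$$
where $\min\emptyset=\infty$. The tuple $\bar a$ is *attainable* if $\bar a\in Q(J)$ for some $J$. For attainable $\bar a$, set
$$\rho_{Q,\bar a}(n)=\max_{|I|\le n}d_Q(I,\bar a).$$
Let $\rho_Q(n)$ be the maximum of $\rho_{Q,\bar a}(n)$ over attainable tuples, or $0$ if there are none. We omit $\bar a$ for Boolean queries.

By genericity, $\rho_{Q,\bar a}$ depends only on the equality type of $\bar a$. A query *admits constant-sized repairs* in the sense of [7] exactly when $\rho_Q$ is bounded.

**Proposition 3.2.** *For every query $Q$ we have $\rho_Q(n)\le n+O(1)$. If $\mathbf{Eval}^Q\in\mathsf P$, then $\mathbf{MA}^Q_{bound}\in\mathsf{NP}$.*

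*Proof.* For each attainable equality type, fix an instance witnessing it. Any $I$ can be replaced by a suitably renamed witness with $|I|+O(1)$ changes. It therefore suffices to guess an update of at most this size and evaluate $Q$. ∎

We next describe the updates that will serve as repairs for all instances at once. Fix a finite set $B$ of constants containing $\mathrm{adom}(Q)$ and $\bar a$. Constants outside $B$ are called *private*. Write $I_B=I\cap\mathrm{Facts}(B)$.

**Definition 3.3 (Patches).** A *patch* is an instance $S$ in which every fact contains a private constant. For an instance $I$, let $I+S$ be the union of $I$ with a copy of $S$ whose private constants have been renamed to fresh ones. Let $mS$ be the sum of $m$ copies of $S$.

Addition of patches is commutative and associative up to renaming of private constants, which is harmless by genericity. Every instance $I$ has the form $I_B+K$ for a patch $K$. When $B=\emptyset$, every instance is a patch and $+$ is disjoint union.

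**Definition 3.4.** A patch $S$ *settles* $(Q,\bar a)$ if, for every instance $I$,
$$\bar a\in Q(I+S)\iff\bar a\in Q(I_B+S).$$

**Preliminary observations.** If $S$ settles $(Q,\bar a)$, then so does $S+S'$ for every patch $S'$, because adding $S'$ does not change $I_B$. Thus a sum of settling patches for several queries settles every Boolean combination of them. Patches also give lower bounds.

**Proposition 3.5.** *Suppose that $\bar a$ is attainable and that $S$ is a patch with $\bar a\notin Q(I+S)$ for every instance $I$. Then $d_Q(mS,\bar a)\ge m/r$ for all $m$, and $\rho_{Q,\bar a}(n)=\Theta(n)$.*

*Proof.* Since $\bar a$ is attainable, $S\neq\emptyset$. An update of size less than $m/r$ mentions fewer than $m$ constants, so it mentions no private constant of some copy of $S$ in $mS$. The updated instance then has the form $I+S$, and the update is not a repair. Taking $m=\lfloor n/|S|\rfloor$ gives the lower bound on $\rho_{Q,\bar a}$. The upper bound is Proposition 3.2. ∎

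## 4 Repair Size for Two-Layer Queries

In this section we show that every two-layer query has a settling patch, and we deduce the dichotomy. We first construct a patch after which further patches do not change the views on the existing constants. We then use the fact that a semi-positive program keeps its answers under such extensions. Throughout, $B$ contains the constants of all views involved.

**Definition 4.1.** A patch $U$ *freezes* a view $V$ if, for every instance $J$, every patch $K$ and every tuple $\bar b$ over $B\cup\mathrm{adom}(J)$,
$$\bar b\in V(J+U)\iff\bar b\in V(J+U+K).$$

If $U$ freezes $V$, then so does $U+U'$ for every patch $U'$, since both sides are then equivalent to $\bar b\in V(J+U)$.

**Lemma 4.2.** *Every MSO view is frozen by some patch.*

*Proof.* For an instance $I$, let $I^*$ be the following, possibly empty, structure on the private constants of $I$. For each $R\in\Sigma$ and each way of filling a proper subset of the positions of $R$ with constants from $B$, it contains the resulting relation on the remaining positions. Then $I$ is determined by $I_B$ and $I^*$, and $(I+K)^*=I^*\sqcup K^*$.

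Fix $I_B$, and fix which entries of $\bar b$ are equal to which elements of $B$. The condition $\bar b\in V(I)$ is then an MSO condition on $I^*$ and the private entries of $\bar b$. To obtain it, split each element quantifier into its finitely many cases in $B$ and its private case, and split each quantified set into its part in $B$ and its private part. Given $I_B$, whether an element of $B$ lies in the active domain is a first-order property of $I^*$. Only finitely many formulas arise in this way. Let $q$ bound their ranks.

By Theorem 2.2(1), there are patches $K_1,\dots,K_s$ such that every patch $K$ satisfies $K^*\equiv_qK_i^*$ for some $i$. Take $t$ from Theorem 2.2(3) and set $U=tK_1+\dots+tK_s$. Parts (2) and (3) give $(U+K)^*\equiv_qU^*$ for every patch $K$. Applying part (2) with $\mathfrak C=J^*$ proves the lemma. ∎

A recursive view can compare the lengths of two disjoint paths, so the reduction to finitely many types is not available for sp-Datalog. We use instead a patch in which every derivation can be imitated.

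**Lemma 4.3.** *Every sp-Datalog view is frozen by some patch.*

*Proof.* Let $w\ge1$ bound the number of variables in a rule of the program for $V$, and let $D$ be a finite set of private constants. A *requirement* consists of a set $Y\subseteq D$ with $|Y|<w$, together with a truth value for each fact over $B\cup Y\cup\{*\}$ that contains the new symbol $*$. A patch $U$ *meets* the requirement if, for some $d\in D\setminus Y$, substituting $d$ for $*$ gives exactly these truth values in $U$.

Form $U$ by including each fact of $\mathrm{Facts}(B\cup D)\setminus\mathrm{Facts}(B)$ independently with probability $1/2$. A requirement concerns at most $e=|\Sigma|(|B|+w)^r$ facts, and different choices of $d$ concern disjoint sets of facts. The probability that some requirement is not met is therefore at most
$$(|D|+1)^w\,2^e\,(1-2^{-e})^{|D|-w},$$
which is less than $1$ for large $|D|$. Fix $D$ and $U$ meeting every requirement.

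Let $J$ be an instance and $K$ a patch. Put $C=B\cup\mathrm{adom}(J)$, and let $D_K$ be the set of private constants of $K$. After renaming, $C$, $D$ and $D_K$ are pairwise disjoint. A *match* is an injection $\pi:X\to D$, with $X\subseteq D_K$, such that
$$\alpha\in K\iff\pi(\alpha)\in U\qquad\text{for all }\alpha\in\mathrm{Facts}(B\cup X).$$
Here $\pi$ is extended by the identity on $C$. The empty map is a match, and restrictions of matches are matches. Since $U$ meets every requirement, a match with $|X|<w$ extends to any further element of $D_K$.

A match also satisfies
$$\alpha\in J+K\iff\pi(\alpha)\in J+U\qquad\text{for all }\alpha\in\mathrm{Facts}(C\cup X).\tag{1}$$
Indeed, facts over $C$ are decided by $J$ on both sides. A fact containing both an element of $X$ and an element of $C\setminus B$ is absent on both sides. The remaining facts are covered by the definition of a match.

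**Claim.** *Suppose that an intensional atom $T(\bar c)$ is derived on $J+K$, and that $\pi$ is a match whose domain is the set of elements of $D_K$ occurring in $\bar c$. Then $T(\pi(\bar c))$ is derived on $J+U$.*

*Proof of claim.* We use induction on the height of a derivation. By safety, the valuation $\nu$ used in its last step takes values in $C\cup D_K$. At most $w$ of these values lie in $D_K$, and they include the domain of $\pi$. Extend $\pi$ to a match $\pi'$ on all of them.

The valuation $\pi'\circ\nu$ satisfies the positive and negative extensional literals of the rule, by (1). It satisfies the equalities and inequalities because $\pi'$, extended to $C$, is injective and fixes $B$. It satisfies each intensional body atom by the induction hypothesis, applied to the appropriate restriction of $\pi'$. The same rule therefore derives $T(\pi(\bar c))$. ◁

Taking $\pi$ empty, we see that for tuples $\bar b$ over $C$ and every patch $K$, if $\bar b\in V(J+K)$ then $\bar b\in V(J+U)$. With $U+K$ in place of $K$, this is one direction of Definition 4.1. For the other direction, every fact added in passing from $J+U$ to $J+U+K$ contains a fresh constant. Hence no literal used in a derivation on $J+U$ changes its truth value, and the derivation remains valid. ∎

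**Theorem 4.4.** *For every two-layer query $Q$ and every tuple $\bar a$, some patch settles $(Q,\bar a)$.*

*Proof.* By the observations after Definition 3.4, we may assume that $Q$ is basic, given by a program $P$ over views $V_1,\dots,V_s$. By Lemmas 4.2 and 4.3, and by taking a sum, there is a patch $U_0$ that freezes all the views. Let $p$ bound their arities and put $U=(p+1)U_0$.

Consider an instance $I$, a patch $K$, and a tuple $\bar b$ of length at most $p$ over $C=B\cup\mathrm{adom}(I+U)$. The tuple avoids the private constants of at least one of the $p+1$ copies of $U_0$. We can thus write $I+U=J+U_0$ with $\bar b$ over $B\cup\mathrm{adom}(J)$. It follows that every view has the same restriction to $C$ on $I+U$ as on $I+U+K$.

By safety, a derivation of $P$ over the views of $I+U$ uses only constants in $C$. It therefore remains valid over the views of $I+U+K$, and so
$$\bar a\in Q(I+U)\ \Longrightarrow\ \bar a\in Q(I+U+K).\tag{2}$$

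For each $F\subseteq\mathrm{Facts}(B)$, choose a patch $W_F$ with $\bar a\in Q(F+U+W_F)$ if there is one, and otherwise let $W_F=\emptyset$. Set
$$S=U+\sum_{F\subseteq \mathrm{Facts}(B)}W_F.$$
If $I_B=F$, then $I+S$ has the form $F+U+W_F+K$ for a patch $K$. When $W_F$ was chosen as a witness, (2) gives $\bar a\in Q(I+S)$. Otherwise no patch added to $F+U$ makes $\bar a$ an answer, and so $\bar a\notin Q(I+S)$. In either case the outcome depends only on $F$. ∎

**Theorem 4.5 (Dichotomy).** *Let $Q$ be a two-layer query, let $\bar a$ be attainable, and let $B=\mathrm{adom}(Q)\cup\bar a$. Exactly one of the following holds.*

1. *There are $F\subseteq\mathrm{Facts}(B)$ and a patch $S$ such that $\bar a\in Q(I+S)$ for every $I$ with $I_B=F$. In this case $\rho_{Q,\bar a}$ is bounded.*
2. *There is a patch $S$ such that $\bar a\notin Q(I+S)$ for every $I$. In this case $\rho_{Q,\bar a}(n)=\Theta(n)$ and $\rho_{\lnot Q,\bar a}$ is bounded.*

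*Consequently, $\rho_Q(n)$ is either $O(1)$ or $\Theta(n)$.*

*Proof.* Let $S$ settle $(Q,\bar a)$. If $\bar a\in Q(F+S)$ for some $F\subseteq\mathrm{Facts}(B)$, we are in case 1, and otherwise we are in case 2.

In case 1, any instance is repaired by changing $I_B$ to $F$ and inserting a copy of $S$, at cost at most $|\mathrm{Facts}(B)|+|S|$. In case 2, Proposition 3.5 applies, and inserting a copy of $S$ is always a repair for $\lnot Q$. The cases are exclusive because their growth rates differ. The last statement holds because there are finitely many equality types. ∎

**Corollary 4.6.** *For every nontrivial two-layer sentence $Q$, one of $\rho_Q$ and $\rho_{\lnot Q}$ is $\Theta(1)$ and the other is $\Theta(n)$. Moreover, the satisfiable two-layer sentences that admit constant-sized repairs are closed under conjunction.*

*Proof.* Here $B=\emptyset$, so case 1 for $Q$ is the same as case 2 for $\lnot Q$. Both functions are eventually positive because $Q$ is nontrivial. If $S$ and $S'$ witness case 1 for $Q$ and $Q'$, then $S+S'$ witnesses it for $Q\wedge Q'$. ∎

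When $B\ne\emptyset$, both sides can be bounded, as for the query $Q(x)=A(x)$. Theorem 4.5 shows that they cannot both be unbounded for the same tuple.

**Repairs over the active domain.** Earlier work on missing answers [14, 21] does not allow fresh constants. Call an update *internal* if it uses only constants in $B\cup\mathrm{adom}(I)$, where $B=\mathrm{adom}(Q)\cup\bar a$. Define $\rho^{\mathrm{int}}_{Q,\bar a}$ like $\rho_{Q,\bar a}$, but with internal repairs, taking the maximum over the instances that have one.

**Theorem 4.7.** *In case 1 of Theorem 4.5 we have $\rho^{\mathrm{int}}_{Q,\bar a}(n)=O(n^{1-1/r})$, and in case 2 we have $\rho^{\mathrm{int}}_{Q,\bar a}(n)=\Theta(n)$. If $\Sigma$ has a relation of arity $r\ge2$, the first bound is attained by an RA sentence.*

*Proof.* Let $I$ have $v$ private constants. If $v$ is bounded, every internal update has bounded size, so we may assume that $v$ exceeds any fixed number. Since $|I|\le|\Sigma|(|B|+v)^r$, we have $v=\Omega(|I|^{1/r})$.

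In case 1, let $S$ have $s$ private constants. The $s$ private constants of $I$ that occur in the fewest facts occur in at most $sr|I|/v=O(|I|^{1-1/r})$ facts altogether. Delete these facts, change $I_B$ to $F$, and place a copy of $S$ on the $s$ freed constants. This is an internal repair.

In case 2, $I$ has enough constants to be replaced by a copy of a fixed instance on which $\bar a$ is an answer. This gives the upper bound. It also shows that $mS$ has an internal repair for large $m$, so the lower bound of Proposition 3.5 applies.

Finally, let $R$ have arity $r$, and consider the sentence "some constant occurs in exactly one $R$-fact." One insertion on a fresh constant always repairs it. On the full relation over $v$ constants, which has $v^r$ facts, internal repairs exist and require at least $v^{r-1}-1$ deletions. ∎

## 5 Data Complexity

We return to repairs with fresh constants. Comer and Tannen prove that $\mathbf{MA}^Q_{min}$ is solvable in polynomial time whenever $Q$ is generic, admits constant-sized repairs, and has $\mathbf{Eval}^Q\in\mathsf P$ [7, Section 5]. Together with Theorem 4.5, this gives the following.

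**Corollary 5.1.** *Let $Q$ be an RA query, a program with at most two strata, or a stratified program with recursion only in its last stratum. If $Q$ is Boolean, or unary and constant-free, then at least one of $\mathbf{MA}^Q_{min}$ and $\mathbf{MA}^{\lnot Q}_{min}$ is solvable in polynomial time.*

*Proof.* Evaluation of $Q$ and $\lnot Q$ is in $\mathsf P$, and there is a single equality type. If it is not attainable, then $\rho_Q=0$. Otherwise Theorem 4.5 shows that $\rho_Q$ or $\rho_{\lnot Q}$ is bounded. ∎

Constant-sized repairs are not necessary for membership in $\mathsf P$, as $\forall x\,\lnot P(x)$ shows. For two-layer queries they are, however, necessary for membership in $\mathsf{AC}^0$.

**Theorem 5.2.** *If a two-layer query $Q$ does not admit constant-sized repairs, then $\mathbf{MA}^Q_{bound}$ is majority-hard. For $Q\in\mathbf{RA}$, the problem $\mathbf{MA}^Q_{bound}$ is in $\mathsf{AC}^0$ if and only if $Q$ admits constant-sized repairs.*

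*Proof.* Suppose that $\rho_Q$ is unbounded. Take $\bar a$ and $S$ as in case 2 of Theorem 4.5, and put $\delta(j)=d_Q(jS,\bar a)$. By Propositions 3.2 and 3.5, there is an integer $c$ such that $j/r\le\delta(j)\le j|S|+c$ for all $j$.

For an input length $\ell$, let $k=\ell|S|+c$, and let $m+1$ be the least $j$ with $\delta(j)>k$. Then $\ell\le m\le rk$. For $0\le s,t\le\ell$ we have
$$s\le t\iff\delta(s+j)\le k\ \text{ for all }0\le j\le m-t.\tag{3}$$
Indeed, if $s\le t$, then every argument $s+j$ is at most $m$. If $s>t$, then $j=m+1-s$ is in range and violates the inequality.

Given $x\in\{0,1\}^\ell$ with $s$ ones, reserve constants for $\ell+j$ copies of $S$. Include the $i$-th of the first $\ell$ copies exactly when $x_i=1$, and always include the other $j$. This encodes $(s+j)S$, and each bit of the encoding is a constant or a bit of $x$. By (3), the test $s\le t$ is a conjunction of $O(\ell)$ calls to $\mathbf{MA}^Q_{bound}$. This proves majority-hardness.

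Conversely, suppose that $Q\in\mathbf{RA}$ and $\rho_Q\le c$. By genericity, it suffices to try all updates of size at most $\min(k,c)$ over the input domain together with $rc$ fresh constants. This is a polynomial-size disjunction of $\mathsf{AC}^0$ tests. ∎

Thus, for a nontrivial RA sentence, exactly one of the two bounded repair problems is in $\mathsf{AC}^0$. To show that one cannot tell which, we use the sentence
$$H=\exists x\,\exists y\,\bigl(A(x)\wedge R(x,y)\wedge A(y)\bigr),$$
whose resilience problem is vertex cover [12].

Let $\theta$ be a sentence whose truth does not depend on the relations $A$ and $R$. Say that $\theta$ is *robustly satisfiable* if one can construct, in time polynomial in $k$, an instance $I_k$ without $A$- or $R$-facts such that $d_{\lnot\theta}(I_k)>k$.

**Lemma 5.3.** *Let $Q=(\theta\leftrightarrow H)$. If $\theta$ is robustly satisfiable, then $\mathbf{MA}^{\lnot Q}_{bound}$ is $\mathsf{NP}$-hard. If $\lnot\theta$ is robustly satisfiable, then $\mathbf{MA}^{Q}_{bound}$ is $\mathsf{NP}$-hard.*

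*Proof.* Given a graph and a number $k$ at most its number of vertices, add to $I_k$ a fact $A(v)$ for each vertex and a fact $R(u,v)$ for each edge. After at most $k$ changes $\theta$ is still true, so $\lnot Q$ holds exactly when $H$ fails. Insertions do not help to falsify $H$, and the deletion of $R(u,v)$ can be replaced by the deletion of $A(u)$. A repair of size at most $k$ therefore exists exactly when the graph has a vertex cover of size at most $k$. The second statement is the first one applied to $\lnot\theta$. ∎

**Theorem 5.4.** *Over a schema with three binary relations and a unary relation, it is undecidable whether a nontrivial RA sentence admits constant-sized repairs. Unless $\mathsf P=\mathsf{NP}$, no algorithm can select, for every such sentence $Q$, one of $\mathbf{MA}^Q_{bound}$ and $\mathbf{MA}^{\lnot Q}_{bound}$ that is in $\mathsf P$.*

*Proof.* Let the binary relations be $E$, $G$ and $R$, and let the unary one be $A$. For a first-order sentence $\varphi$ over $\{E\}$, let $\theta$ state that, for some $x$, the set $\{y:G(x,y)\}$ is nonempty and the $E$-structure induced on it satisfies $\varphi$. The sentence $Q=(\theta\leftrightarrow H)$ is nontrivial.

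If $\varphi$ has no finite model, then $Q$ is equivalent to $\lnot H$. Its repairs are unbounded, and $\mathbf{MA}^Q_{bound}$ is $\mathsf{NP}$-hard.

If $\varphi$ has a finite model, there is an instance $W$ over $\{E,G\}$ such that every $I+W$ satisfies $\theta$. Inserting fresh copies of $W$ and of $\{A(c),R(c,c)\}$ then repairs $Q$ on every instance. Also, the instances $(2k+1)W$ show that $\theta$ is robustly satisfiable, so $\mathbf{MA}^{\lnot Q}_{bound}$ is $\mathsf{NP}$-hard.

Both statements now follow from the undecidability of finite satisfiability for one binary relation [20]. ∎

## 6 Repair Size for Three Strata

We now show that one more stratum removes both the gap and the link between $Q$ and $\lnot Q$.

**Definition 6.1.** A function $f:\mathbb N\to\mathbb N\setminus\{0\}$ is *admissible* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $f(n)=O(n)$ and $f(2n)=O(f(n))$.

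Examples are $1$, $\lceil\log_2(n+2)\rceil$, and $\lceil(n+1)^\alpha\rceil$ for rational $0<\alpha\le1$.

The idea is to let each instance represent a number. A program can read this number, and one insertion can always increment it. On suitable instances, however, $d$ changes move it by only $O(d)$.

Fix a binary relation $E\in\Sigma$, and call the constants occurring in $E$-facts *nodes*. Let $E_0(u,v)$ mean $E(u,v)\wedge\lnot E(v,u)$, and let $E_1(u,v)$ mean $E(u,v)\wedge E(v,u)$. For a node $u$ and $i\in\{0,1\}$, set $p_i(u)=v$ if $v$ is the unique node with $E_i(u,v)$. If there is no such unique node, set $p_i(u)=u$.

Let $N(I,x)$ be the number of nodes reachable from $x$ by applying $p_0$ and $p_1$, including $x$ itself. Let $N(I)=\max_xN(I,x)$, with $N(I)=0$ if there are no nodes.

**Lemma 6.2.**

1. *For every instance $I$ we have $N(I)\le|I|+1$, and some single insertion increases $N(I)$ by exactly $1$.*
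2. *For every sufficiently large $m$ one can construct, in time polynomial in $m$, an instance $J_m$ over $\{E\}$ with at most $8m$ facts such that, for every instance $J$,*
$$|N(J)-4m|\le512\,|J\mathbin{\triangle}J_m|.$$

*Proof.* Every node reached from $x$, other than $x$, is the second argument of an $E$-fact. This gives the bound in part 1. If there are no nodes, insert a loop. Otherwise let $x$ attain the maximum and insert $E(z,x)$ for a fresh $z$. The maps $p_i$ do not change on the old nodes, and $z$ reaches itself and exactly the nodes reached by $x$.

For part 2, take $G_m$ from Theorem 2.4. Replace each vertex by a directed $E$-cycle on four constants. For each edge $uv$, join a constant of the cycle of $u$ and a constant of the cycle of $v$ by $E$-facts in both directions, using each constant for at most one edge. In the resulting instance $J_m$, the map $p_0$ moves around the cycles and $p_1$ follows the edges of $G_m$.

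Let $d=|J\mathbin{\triangle}J_m|$. Then $J$ has at most $4m+2d$ nodes, which gives the upper bound on $N(J)$.

For the lower bound, let $Z$ be the set of vertices whose cycles contain a constant of a changed $E$-fact, and put $z=|Z|\le2d$. The value $p_i(u)$ depends only on the $E$-facts containing $u$. Hence a component of $G_m-Z$ with $c$ vertices gives $N(J)\ge4c$.

Suppose that $z\le m/64$. If $Y$ is a union of components of $G_m-Z$ and $|Y|\le m/2$, then all edges leaving $Y$ end in $Z$. Thus $|Y|/4\le4z$, that is, $|Y|\le16z$.

If every component had at most $m/2$ vertices, each would have at most $16z$. Since $m-z>16z$, adding components one at a time would then give a union $Y$ with $16z<|Y|\le32z\le m/2$, a contradiction. So one component has more than $m/2$ vertices, and the others together have at most $16z$. This gives $N(J)\ge4(m-17z)$.

The weaker bound $N(J)\ge4(m-64z)$ is trivial when $z>m/64$, so it always holds. Hence $N(J)\ge4m-512d$. ∎

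**Lemma 6.3.** *Let $X\subseteq\mathbb N\setminus\{0\}$ be decidable in polynomial time on unary inputs. Then the sentence "$N(I)\in X$" is defined by a program with three strata, of which only the second is recursive.*

*Proof.* Throughout, $i$ ranges over $\{0,1\}$ in the rules. The first stratum defines $\mathit{Node}$, $E_0$, $E_1$ and
$$\mathit{Some}_i(u)\leftarrow E_i(u,v),\qquad\mathit{Many}_i(u)\leftarrow E_i(u,v),\,E_i(u,v'),\,v\ne v'.$$
The second stratum first defines the graph $P_i$ of $p_i$:
$$\begin{aligned}
P_i(u,v)&\leftarrow E_i(u,v),\,\lnot\mathit{Many}_i(u)\\
P_i(u,u)&\leftarrow\mathit{Many}_i(u)\\
P_i(u,u)&\leftarrow\mathit{Node}(u),\,\lnot\mathit{Some}_i(u).
\end{aligned}$$
A repeated variable in a head abbreviates an equality in the body.

Next, we simulate breadth-first search from every node $x$ without further negation. The search maintains a list, initially $(x)$, and a state $(j,h,t)$, initially $(0,x,x)$. Here $h$ is the entry being processed and $t$ is the last entry. For $j\in\{0,1\}$, the search appends $p_j(h)$ if it is not yet listed, and increases $j$. For $j=2$, it stops if $h=t$. Otherwise it moves $h$ to the next entry and resets $j$ to $0$. The final list has length $N(I,x)$. The rules are
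$$\begin{aligned}
T_0(x,x,x)&\leftarrow\mathit{Node}(x)\\
T_{i+1}(x,h,t)&\leftarrow T_i(x,h,t),\,P_i(h,w),\,\mathit{Old}(x,w,t)\\
T_{i+1}(x,h,w)&\leftarrow T_i(x,h,t),\,P_i(h,w),\,\mathit{New}(x,w,t)\\
\mathit{Next}(x,t,w)&\leftarrow T_i(x,h,t),\,P_i(h,w),\,\mathit{New}(x,w,t)\\
T_0(x,h',t)&\leftarrow T_2(x,h,t),\,\mathit{Next}(x,h,h')\\
\mathit{Last}(x,t)&\leftarrow T_2(x,t,t)\\[4pt]
\mathit{Old}(x,x,x)&\leftarrow\mathit{Node}(x)\\
\mathit{Old}(x,t',t')&\leftarrow\mathit{Next}(x,t,t')\\
\mathit{Old}(x,w,t')&\leftarrow\mathit{Old}(x,w,t),\,\mathit{Next}(x,t,t')\\
\mathit{New}(x,w,x)&\leftarrow\mathit{Node}(x),\,\mathit{Node}(w),\,w\ne x\\
\mathit{New}(x,w,t')&\leftarrow\mathit{New}(x,w,t),\,\mathit{Next}(x,t,t'),\,w\ne t'.
\end{aligned}$$

The intended meaning of $T_j(x,h,t)$ is that the search from $x$ visits state $(j,h,t)$. The predicates $\mathit{Next}$ and $\mathit{Last}$ describe its final list. For an entry $t$ and a node $w$, the atom $\mathit{Old}(x,w,t)$ says that $w$ occurs in the prefix ending at $t$, and $\mathit{New}(x,w,t)$ says that it does not.

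These intended relations satisfy all the rules, so nothing else is derived. Conversely, suppose that the current state and the $\mathit{Next}$ atoms of the current list have been derived. Then, for the last entry $t$ and each node $w$, the correct one of $\mathit{Old}(x,w,t)$ and $\mathit{New}(x,w,t)$ is derived, and hence so is the next step of the search. By induction, the program computes exactly the intended relations.

By Theorem 2.3, an sp-Datalog program decides whether the size of a successor structure lies in $X$. We run this program on the list of each node $x$. To do so, add $x$ as an argument to its intensional predicates, add $\mathit{Node}(x)$ to each body, and restrict each original variable $u$ by $\mathit{Old}(x,u,u)$. Its input predicates become $\mathit{Next}(x,u,v)$, $u=x$ and $\mathit{Last}(x,u)$. Their negations can be expressed without negating a predicate of this stratum:

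- $u$ is not first if $u\ne x$;
- $u$ is not last if $\mathit{Next}(x,u,v')$ holds for some $v'$;
- $v$ is not the successor of $u$ if $\mathit{Last}(x,u)$ holds, or if $\mathit{Next}(x,u,v')$ holds for some $v'\ne v$.

We obtain, still in the second stratum, a predicate $\mathit{Good}(x)$ expressing $N(I,x)\in X$. The same stratum compares the lengths of two lists:
$$\begin{aligned}
W(x,y,x,y)&\leftarrow\mathit{Node}(x),\,\mathit{Node}(y)\\
W(x,y,u',v')&\leftarrow W(x,y,u,v),\,\mathit{Next}(x,u,u'),\,\mathit{Next}(y,v,v')\\
\mathit{Shorter}(x)&\leftarrow W(x,y,u,v),\,\mathit{Last}(x,u),\,\mathit{Next}(y,v,v').
\end{aligned}$$
Thus $\mathit{Shorter}(x)$ holds exactly when $N(I,x)<N(I)$. The third stratum is the single rule $\mathbf{ans}\leftarrow\mathit{Good}(x),\,\lnot\mathit{Shorter}(x)$. ∎

**Theorem 6.4.** *Suppose that $\Sigma$ contains a binary relation. For all admissible $f$ and $g$, there is a sentence $Q$, defined by a program with three strata of which only the second is recursive, such that*
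$$\rho_Q(n)=\Theta(f(n))\qquad\text{and}\qquad\rho_{\lnot Q}(n)=\Theta(g(n)).$$

*Proof.* Let $t_0=0$. Put $t_{i+1}=t_i+f(t_i)$ for even $i$, and $t_{i+1}=t_i+g(t_i)$ for odd $i$. Let $X$ be the union of the intervals $[t_i,t_{i+1})$ with $i$ odd. This set satisfies the hypothesis of Lemma 6.3. Let $Q$ be the sentence "$N(I)\in X$." By Lemma 6.2(1), $N$ takes every value, so $Q$ is nontrivial.

For the upper bound, suppose that $|I|\le n$ and that $N(I)\in[t_i,t_{i+1})$ with $i$ even. By Lemma 6.2(1), at most $f(t_i)\le f(n+1)=O(f(n))$ insertions raise $N$ to $t_{i+1}\in X$.

For the lower bound, note that there is a constant $C\ge1$ with $t_{i+1}\le Ct_i$ for all $i\ge1$. Given a large $n$, take the largest even $i$ with $t_{i+1}\le n/2$. Then $t_{i+3}>n/2$, so $t_i\ge n/(2C^3)$. By admissibility, $L=f(t_i)$ is $\Omega(f(n))$.

Suppose that $L\ge4$, and choose $m$ with $|4m-(t_i+L/2)|\le2$. Then $|J_m|\le8m\le2t_{i+1}\le n$, and every element of $X$ differs from $4m$ by at least $L/2-2$. By Lemma 6.2(2),
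$$\rho_Q(n)\ \ge\ d_Q(J_m)\ \ge\ \frac{L/2-2}{512}.\tag{4}$$
Since also $\rho_Q(n)\ge1$ for large $n$, we have $\rho_Q(n)=\Omega(L)=\Omega(f(n))$ whatever the value of $L$.

The bounds for $\lnot Q$ follow in the same way, using $g$ and the odd intervals. ∎

**Corollary 6.5.** *Over a schema with two binary relations and a unary relation, there is a three-stratum sentence $Q$ such that both $\mathbf{MA}^Q_{bound}$ and $\mathbf{MA}^{\lnot Q}_{bound}$ are $\mathsf{NP}$-complete.*

*Proof.* Let $\theta$ be the sentence of Theorem 6.4 for $f(n)=g(n)=n+1$, and put $Q=(\theta\leftrightarrow H)$. Take $n$ to be a sufficiently large constant multiple of $k+1$. The instances $J_m$ in (4), and their counterparts for the odd intervals, then show that $\lnot\theta$ and $\theta$ are both robustly satisfiable. Lemma 5.3 and Proposition 3.2 give $\mathsf{NP}$-completeness.

To define $Q$, compute $H$ and a predicate $\mathit{Nonempty}\leftarrow\mathit{Node}(x)$ in the first stratum. Then replace the third stratum by
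$$\begin{aligned}
\mathbf{ans}&\leftarrow\mathit{Good}(x),\,\lnot\mathit{Shorter}(x),\,H\\
\mathbf{ans}&\leftarrow\mathit{Node}(x),\,\lnot\mathit{Good}(x),\,\lnot\mathit{Shorter}(x),\,\lnot H\\
\mathbf{ans}&\leftarrow\lnot\mathit{Nonempty},\,\lnot H.
\end{aligned}$$
The resulting program has three strata. ∎

It remains to consider programs whose recursion lies only in the first stratum.

**Proposition 6.6.** *Suppose that $\Sigma$ contains two binary relations. There is a sentence $Q$, defined by a program with three strata of which only the first is recursive, such that $\rho_Q(n)$ and $\rho_{\lnot Q}(n)$ are both $\Theta(\sqrt n)$.*

*Proof.* Regard the two relations as blue and red edges. For a color $c$, call $x$ *$c$-bad* if it reaches, by zero or more $c$-edges, an element that has two $c$-successors or lies on a $c$-cycle. From an element that is not $c$-bad there is a unique maximal $c$-walk, and this walk is a simple path. Call such paths *clean*. Let $\ell_c(I)$ be the greatest length of a clean path of color $c$, or $0$ if there is none. Let $Q$ state that $\ell_{\mathrm{blue}}(I)>\ell_{\mathrm{red}}(I)$.

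The first stratum defines the predicates $\mathit{Bad}_c$, the transitive closure $\mathit{Walk}$ of the blue edges, and a predicate $\mathit{Same}(x,u,y,v)$. The last says that there are a blue walk from $x$ to $u$ and a red walk from $y$ to $v$ of the same positive length. The second and third strata are
$$\begin{aligned}
\mathit{Matched}(x,u)&\leftarrow\mathit{Same}(x,u,y,v),\,\lnot\mathit{Bad}_{\mathrm{red}}(y),\\
\mathbf{ans}&\leftarrow\mathit{Walk}(x,u),\,\lnot\mathit{Bad}_{\mathrm{blue}}(x),\,\lnot\mathit{Matched}(x,u).
\end{aligned}$$
This defines $Q$, because when $x$ is not blue-bad, $u$ determines the length of the blue walk from $x$ to $u$.

Let $|I|\le n$, where $n\ge1$, and put $t=\lceil\sqrt n\,\rceil$. Clean red paths with different final elements are disjoint. Hence at most $n/t\le t$ elements end a clean red path of length at least $t$. Insert a red loop at each of them, so that $\ell_{\mathrm{red}}<t$, and insert a fresh blue path of length $t$. This is a repair of size at most $2t$.

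For the lower bound, put $t=\lfloor\sqrt n\rfloor$ and take $t$ disjoint red paths of length $t$. Fewer than $t/2$ changes leave one path untouched and create fewer than $t$ blue edges. Afterwards $\ell_{\mathrm{blue}}<t\le\ell_{\mathrm{red}}$, so $Q$ is still false.

Exchanging the colors gives both bounds for $\lnot Q$. ∎

**Corollary 6.7.** *Suppose that $\Sigma$ contains two binary relations. Fix $s\ge1$ and $\Lambda\subseteq\{1,\dots,s\}$, and consider the nontrivial sentences defined by programs with $s$ strata whose recursive strata all belong to $\Lambda$. The following are equivalent:*

1. *for every such $Q$, the function $\rho_Q$ is $O(1)$ or $\Theta(n)$;*
2. *for every such $Q$, at least one of $Q$ and $\lnot Q$ admits constant-sized repairs;*
3. *$s\le2$ or $\Lambda\subseteq\{s\}$.*

*Proof.* Under condition 3, all these sentences are two-layer queries, and Corollary 4.6 gives conditions 1 and 2.

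Otherwise $s\ge3$ and some $j<s$ belongs to $\Lambda$. If $j=1$, place the program of Proposition 6.6 in strata $1,2,3$. If $j\ge2$, place the program of Theorem 6.4, with $f(n)=g(n)=\lceil\sqrt{n+1}\,\rceil$, in strata $j-1,j,j+1$. Leave earlier strata empty and let later strata copy the answer. In both cases $\rho_Q$ and $\rho_{\lnot Q}$ are $\Theta(\sqrt n)$, so conditions 1 and 2 fail. ∎

## 7 Concluding Remarks and Future Work

We have shown that, for two-layer queries, constant-sized repairs always have the same explanation: after a bounded change to the facts over the tuple and the constants of the query, one fixed patch repairs every database. When no such patch exists, another patch removes the answer from every database, and its copies force repairs of linear size. With a third stratum, a program can select a largest part of the database and test its size. The two repair functions can then be prescribed independently among admissible functions.

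Several questions remain. For internal repairs, Theorem 4.7 gives a gap between $n^{1-1/r}$ and $n$, but we do not know which rates below $n^{1-1/r}$ occur for RA. Proposition 6.6 exhibits one pair of intermediate rates for three strata with recursion only in the first, and we do not know whether both rates can be linear there. It would also be useful to find fragments of RA for which the constant side, and a patch witnessing it, can be computed efficiently. Theorem 5.4 rules this out for RA as a whole.
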